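# Size, Precision and the Trainability of Binary Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neuron with weights 0 or 1 can be learned efficiently with real weights, but not with weights 0 or 1 (unless RP = NP). We determine how far a learner must enlarge its weights or its architecture to overcome this. Suppose there are $n$ Boolean inputs, and the learner uses $k$ threshold neurons with integer weights of magnitude at most $W$. Polynomial-time learning becomes possible at $kW\approx\sqrt n$ for layered networks, and at $k^2W\approx\sqrt n$ for cascade networks. If the respective product is at most $n^{1/2-\gamma}$ for a fixed $\gamma>0$, no polynomial-time learner can guarantee appreciably better accuracy than random guessing (unless RP = NP), although one binary neuron labels all examples correctly. If the product exceeds $\sqrt n$ by a polylogarithmic factor, any inverse-polynomial error is achievable. In particular, a single neuron needs $(\frac12+o(1))\log_2 n$ bits per integer weight to learn a neuron with one bit per weight.

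## 1 Introduction

A neuron with weight vector $w$ and threshold $\tau$ maps $x\in\{0,1\}^n$ to 1 if $w\cdot x\ge\tau$, and to 0 otherwise. We call it *binary* if every weight is 0 or 1. Suppose that examples are drawn from an unknown distribution and labeled by an unknown binary neuron. A learner that may use real weights succeeds by linear programming. A learner that must return a binary neuron fails unless RP = NP, as Pitt and Valiant proved [19].

Höffgen, Simon and Van Horn [14] showed that minimizing the errors of a binary neuron is as hard to approximate as any polynomially bounded minimization problem. From this and their other negative results they concluded that a learner should be free to expand its architecture. They singled out the analysis of such learners as an open problem.

We carry out this analysis for binary target neurons. The learner may add neurons and may use larger integer weights. For $k$ neurons and weights in $\{-W,\dots,W\}$, the boundary of efficient learning lies as follows.

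| Architecture | Boundary | Case $W=1$ |
|---|---|---|
| single neuron | $W=n^{1/2+o(1)}$ | not trainable |
| layered, $k$ neurons in the first layer | $kW=n^{1/2+o(1)}$ | $k=n^{1/2+o(1)}$ |
| cascade of $k$ neurons | $k^2W=n^{1/2+o(1)}$ | $k=n^{1/4+o(1)}$ |

Above the boundary we give learning algorithms. Below it, even error $0.49$ is out of reach unless RP = NP. For layered networks this holds however large and deep the network is after its first layer.

The negative result rests on a hardness theorem for systems of short linear equations. It is hard to tell whether such a system has a 0/1 solution, or whether every nontrivial integer vector with entries somewhat below $\sqrt n$ violates many equations. We derive this from a version of Song's recent theorem on the nearest codeword problem [22, 9], using a locally testable code over the integers. Random combinations of the equations then become training examples.

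Section 2 defines the architectures and relates learning to a combinatorial gap problem. Section 3 states the main results and proves the positive one. Sections 4 to 6 prove the negative one. Section 7 discusses earlier work and open problems.

## 2 Learning and Gap Reductions

Thresholds are unrestricted throughout. For integers $k,W\ge1$ we define the following:

- A *$W$-neuron* is a neuron whose weights are integers in $[-W,W]$.
- **Layered**$(k,W)$ consists of the functions $g(f_1(x),\dots,f_k(x))$, where the $f_i$ are $W$-neurons and $g$ is an arbitrary Boolean circuit.
- **Committee**$(k,W)$ is the subclass in which $g$ is one neuron with all weights equal to 1.
- **Cascade**$(k,W)$ consists of the networks formed by a sequence of $k$ $W$-neurons. Each receives $x$ and the outputs of its predecessors, and the last one gives the answer. This is the wiring of cascade-correlation [8], and it includes every feedforward network of $k$ $W$-neurons.

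We use the following notions of learning:

- A *sample* is a multiset of labeled examples from $\{0,1\}^n$. It is *legal* if some binary neuron is consistent with it.
- The *error* of a hypothesis on a sample is the fraction of examples it misclassifies.
- Binary neurons are *learnable by $H$ with advantage $a(n)$* if some polynomial-time algorithm does the following for every binary neuron and every distribution. Given random labeled examples, it outputs with probability at least $2/3$ a member of $H$ with prediction error at most $\frac12-a(n)$.

Our reductions start from the following NP-complete problem [10, LO4]:

- **One-in-Three.**
  Input: A collection of three-element subsets of $\{1,\dots,s\}$.
  Question: Is there an $x\in\{0,1\}^s$ with $\sum_{i\in C}x_i=1$ for every set $C$ in the collection?

Unused variables can be added freely, so we always assume that $s$ is large compared with all fixed constants.

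- A *gap reduction* for $H$ and $a$ is a randomized polynomial-time map from instances of One-in-Three to samples, with two properties. A solvable instance always yields a legal sample. An unsolvable instance yields, with probability at least $9/10$, a sample on which every member of $H$ has error greater than $\frac12-a(n)$.

The next statement is the usual link between optimization and learning [19, 14]. We apply it to classes whose members can be recognized and evaluated in polynomial time.

**Theorem 2.1** *If RP $\ne$ NP and there is a gap reduction for $H$ and $a$, then binary neurons are not learnable by $H$ with advantage $a$.*

**Proof.** Run the supposed learner, within its time bound, on the uniform distribution over the sample. Accept if it returns a member of $H$ with error at most $\frac12-a(n)$. Solvable instances are accepted with probability at least $2/3$, and unsolvable ones with probability at most $1/10$. Thus NP $\subseteq$ BPP, which implies RP = NP by self-reducibility. □

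## 3 Trainability and Network Size

**Theorem 3.1** *For every $\gamma>0$ there is a randomized polynomial-time map from instances of One-in-Three to samples $S$ over $\{0,1\}^n$ with the following properties. If the instance is solvable, then $S$ is legal. Otherwise, with probability at least $9/10$, the following hold for all $k$ and $W$:*

1. *Every member of Layered$(k,W)$ has error at least $\frac12-kW\,n^{\gamma-1/2}$ on $S$.*
2. *Every member of Cascade$(k,W)$ has error at least $\frac12-k^2W\,n^{\gamma-1/2}$ on $S$.*

The proof occupies Sections 4 to 6. One sample serves for all $k$ and $W$, so the learner may choose these parameters after seeing the data.

**Corollary 3.2** *Let $\gamma>0$. Unless RP = NP, binary neurons are not learnable with advantage $n^{-\gamma}$ by*

1. *single $W$-neurons with $W\le n^{1/2-2\gamma}$;*
2. *layered networks with $kW\le n^{1/2-2\gamma}$;*
3. *cascade networks with $k^2W\le n^{1/2-2\gamma}$.*

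**Proof.** Apply Theorem 3.1 with $\gamma/2$, and then Theorem 2.1. □

All three exponents are optimal.

**Theorem 3.3** *Let $S$ be a legal sample of size $M$. Put $\sigma=\lceil2\sqrt{n\ln(8nM)}\,\rceil$, let $1\le W\le8\sigma$, and put $R=8\sigma/W$. Each of the following hypotheses, consistent with $S$, can be found in expected polynomial time:*

1. *a single $W$-neuron, if $R=1$;*
2. *a member of Committee$(k,W)$ with $k=O(R\log 2R)$;*
3. *a member of Cascade$(k,W)$ with $k=O(\sqrt R\,\log^2 2R)$.*

**Proof.** By linear programming, find $v\in[0,1]^n$ and $\theta\in[-1,n+1]$ such that $v\cdot x-\theta\ge\frac12$ on the positive examples and $v\cdot x-\theta\le-\frac12$ on the negative ones. This is feasible because $S$ is legal.

Let $J=\lceil\log_2R\rceil$. Round the coordinates of $Wv$ to neighboring multiples of $2^{-J}$, independently and without bias, and call the result $v_J$. For $j=J,\dots,1$, obtain $v_{j-1}$ from $v_j$ by adding $\pm2^{-j}$, with independent random signs, to the coordinates that are odd multiples of $2^{-j}$. Put
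$$d_0=v_0\in\{0,\dots,W\}^n,\qquad d_j=2^j(v_j-v_{j-1})\in\{0,\pm1\}^n\quad(1\le j\le J).$$
We want, for all examples $x$ in $S$,
$$|2^J(v_J-Wv)\cdot x|\le\sigma\qquad\text{and}\qquad|d_j\cdot x|\le\sigma\quad(1\le j\le J).$$
By Hoeffding's inequality, each of these $(J+1)M$ conditions fails with probability at most $2(8nM)^{-2}$. Since $J+1\le16nM$, they all hold with probability at least $\frac12$. We repeat the rounding until they do.

Define the integer-valued forms $g_0(x)=d_0\cdot x-\lfloor W\theta\rfloor$ and $g_j(x)=d_j\cdot x$ for $j\ge1$. Let
$$G(x)=v_J\cdot x-W\theta=\sum_{j=0}^J2^{-j}g_j(x)-\bigl(W\theta-\lfloor W\theta\rfloor\bigr).$$
Since $2^{-J}\sigma\le W/8$,
$$G\ge 3W/8\ \text{ on positive examples},\qquad G\le-3W/8\ \text{ on negative examples}.\tag{1}$$
If $R=1$, then $J=0$ and part 1 follows.

On $S$, the terms of $G$ with $j\ge1$ have total magnitude at most $\sigma$, and $4\sigma-1\ge3W/8$. Hence (1) remains true if $g_0$ is clipped to any interval containing $[-5\sigma,5\sigma]$. Such clipping does not affect the other $g_j$ on $S$.

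*Part 2.* Clip to $[-5\sigma,5\sigma]$ and let $D=W/(8(J+1))$. For each $j$, take hidden neurons testing
$$2^{-j}(g_j(x)+5\sigma)\ge iD,\qquad 1\le i\le 10\sigma2^{-j}/D.$$
They can be written with weight vector $d_j$. The number of them that fire is the integer part of $2^{-j}(g_j+5\sigma)/D$, with $g_j$ clipped. So $D$ times the total number of firing neurons is within $(J+1)D=W/8$ of the clipped $G$ plus a known constant. By (1), a threshold on this number classifies $S$. There are at most $20\sigma/D=O(R\log2R)$ hidden neurons.

*Part 3.* Now let $D=\lceil W/8\rceil$, and let $b$ be the least power of two with $b^2D>10\sigma$. Then $b=O(\sqrt R)$. Let $c_j$ be $\lfloor(g_j+5\sigma)/D\rfloor$ clipped to $[0,b^2-1]$. This corresponds to clipping $g_j$ to $[-5\sigma,\,b^2D-1-5\sigma]$.

Each division leaves a remainder of at most $D-1<W/8$. So $D\sum_j2^{-j}c_j$ is within $W/4$ of the clipped $G$ plus a known constant. Given the binary digits of the $c_j$, the label can therefore be computed by $O(\log^22R)$ Boolean gates, each of which is a 1-neuron.

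It remains to compute the digits of one $c=c_j$ with $O(b\log b)$ neurons. Write $y=g_j+5\sigma$ and $c=bc'+c''$ with $0\le c',c''<b$. For $1\le i<b^2$, we have $c\ge i$ if and only if $y\ge iD$.

The tests $y\ge ibD$, for $1\le i<b$, give $c'$ in unary. From them, $b$ further neurons compute the indicators of the events $c'=i$. Each digit of $c'$ is a disjunction of these indicators.

We find the digits of $c''$ from the most significant one downwards. Once the digit of value $2^l$ is known, we make $2^l$ copies of it. Suppose the digits above position $l$ are known and represent the number $o$. A neuron can then subtract $Do$ by giving weight $-D$ to every copy, which is allowed because $D\le W$. Digit $l$ is 1 exactly when, for some $0\le i<b$,
$$c'=i\qquad\text{and}\qquad y-Do\ge(bi+2^l)D.$$
This takes $2b+1$ neurons per digit, and fewer than $b$ copies in all. Summing over the $J+1$ forms gives the bound. □

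**Corollary 3.4** *Let $\lambda=\log_2(2n/(\epsilon\delta))$. Binary neurons can be learned in polynomial time, with error $\epsilon$ and confidence $1-\delta$, by a single $W$-neuron with $W=O(\sqrt{n\lambda})$. For every smaller $W\ge1$, they can be learned by committees with $kW=O(\sqrt n\,\lambda^{3/2})$ and by cascades with $k^2W=O(\sqrt n\,\lambda^{9/2})$.*

**Proof.** For given $n$, $M$ and $W$, each hypothesis in Theorem 3.3 is determined by $d_0,\dots,d_J$ and two integer thresholds of $O(\log\sigma)$ bits. It therefore comes from a fixed class of size $2^{O(n\log\sigma)}$. By Occam's razor [4], a sample of size $M=O((n/(\epsilon\delta))^2)$ suffices. Then $\sigma=O(\sqrt{n\lambda})$ and $\log2R=O(\lambda)$. □

## 4 Congruences and Sparse Solutions

The first step towards Theorem 3.1 is a version of Song's theorem [22]. We need it for many growing primes at once, with a 0/1 solution in the solvable case, so we include a proof. The construction is Song's, in the form for characteristic $p$ presented by Gao [9].

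**Lemma 4.1** *Fix an integer $m\ge1$. From an instance of One-in-Three one can compute in polynomial time a number $N\ge s$, a set $\mathcal P$ of $s$ primes not exceeding $N$, and for each $p\in\mathcal P$ at most $N$ homogeneous linear congruences modulo $p$ in unknowns $\mu_0,\dots,\mu_{N-1}$. The group $\Lambda\subseteq\mathbb Z^N$ of their common solutions has these properties:*

1. *If the instance is solvable, then $\Lambda$ contains a 0/1 vector with $\mu_0=1$ and at most $N^{1/m}$ ones.*
2. *Otherwise, for each $p\in\mathcal P$, every $\mu\in\Lambda$ with $p\nmid\mu_0$ has at least $N^{1-1/m}$ entries not divisible by $p$.*

**Proof.** Let $r$ be a large constant, $h=s^{r-2}$ and $T=h^r$. Let $\mathcal P$ consist of $s$ primes from $[s^r,2s^r]$. The unknown $\mu_0$ is shared by all primes, and each other unknown belongs to one prime. We describe the part belonging to $p$.

Construct the field $F=\mathbb F_p(\zeta)$ of degree $s$ over $\mathbb F_p$. This takes time polynomial in $p$ and $s$ [20]. Lagrange interpolation gives elements $\lambda_\omega\in F$, for $\omega\in\mathbb F_p$, with $f(\zeta)=\sum_\omega\lambda_\omega f(\omega)$ for every $f\in\mathbb F_p[X]$ of degree below $p$.

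There is an unknown $\mu(I,\omega,y)$ for each $I\subseteq\{1,\dots,s\}$ with $|I|\le2$, each $\omega\in\mathbb F_p$, and each $y\in\mathbb F_p^r$. For $e=(e_0,\dots,e_{r-1})\in\{0,\dots,2h-2\}^r$, write $\langle e\rangle=\sum_le_lh^l$ and $y^e=\prod_ly_l^{e_l}$, where $0^0=1$. For $0\le j<T$, let $e(j)$ be the vector of base-$h$ digits of $j$. Define
$$A_I(e)=\sum_{\omega,y}\lambda_\omega\,y^e\,\mu(I,\omega,y)\in F,\qquad a_I(j)=A_I(e(j)).$$
We impose the following equations whenever all arguments of the $a_I$ are below $T$:

- (a) $A_I(e)=a_I(\langle e\rangle)$.
- (b) $a_I(pj)=a_I(j)^p$.
- (c) $a_I(j+1)=\sum_{i=1}^s\zeta^{i-1}a_{I\cup\{i\}}(j)$, for $|I|\le1$.
- (d) $\sum_{i\in C}a_{\{i\}}(j)=a_\emptyset(j)$, for each set $C$ of the instance.
- (e) $a_\emptyset(0)=\mu_0$.

The map $z\mapsto z^p$ is $\mathbb F_p$-linear, so each equation amounts to $s$ linear congruences modulo $p$. We discard linearly dependent ones.

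Suppose that $x$ solves the instance. Let $\theta=\sum_ix_i\zeta^{i-1}$, and let $f_l\in\mathbb F_p[X]$ be the polynomial of degree below $s$ with $f_l(\zeta)=\theta^{h^l}$. Set $\mu_0=1$. Set $\mu(I,\omega,y)=\prod_{i\in I}x_i$ if $y=(f_l(\omega))_l$, and $\mu(I,\omega,y)=0$ otherwise. The polynomial $\prod_lf_l^{e_l}$ has degree below $2rhs\le p$. Hence $A_I(e)=\theta^{\langle e\rangle}\prod_{i\in I}x_i$, and (a)–(e) hold. Over all primes, this solution has at most $s^{r+4}$ ones.

**Claim** *If a solution has $p\nmid\mu_0$, and at most $T/p$ of the unknowns belonging to $p$ are nonzero modulo $p$, then the instance is solvable.*

Let $\rho=\lfloor T/p\rfloor$. At most $\rho$ vectors $y$ occur in the nonzero unknowns. So there are $Q_0,\dots,Q_\rho\in\mathbb F_p$, not all zero, with $\sum_lQ_l\,y^{e(l)}=0$ for all these $y$. We may take $Q(Y)=\sum_lQ_lY^l$ to be monic, of degree $d\le\rho$. By (a), for $j+d<T$,
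$$\sum_{l\le d}Q_l\,a_I(j+l)=\sum_{\omega,y}\lambda_\omega\,\mu(I,\omega,y)\,y^{e(j)}\sum_{l\le d}Q_l\,y^{e(l)}=0.$$
Since $a_\emptyset(0)\ne0$, we have $d\ge1$. Extend every $a_I$ to an infinite sequence by this recurrence. Each sequence then also satisfies the recurrence given by any multiple of $Q$.

Both sides of (b), (c) and (d), as sequences in $j$, satisfy the recurrence $Q$. For (b) this uses $Q_l^p=Q_l$ and $Q(Y^p)=Q(Y)^p$. The two sides agree for $j<d$, because $pd\le T$. Hence (b)–(d) hold for all $j$.

Let $K$ be a splitting field of $Q$ over $F$, and let $\Theta$ be the set of roots. Put $P(Y)=\prod_{\theta\in\Theta}(Y-\theta)$, and choose a power $q\ge d$ of $|K|$. Iterating (b) gives $a_I(qj)=a_I(j)$. Moreover, $P(Y^q)=P(Y)^q$ is a multiple of $Q$. So $a_I$ satisfies the recurrence $P$, whose roots are simple. Therefore
$$a_I(j)=\sum_{\theta\in\Theta}c_I(\theta)\,\theta^j$$
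with unique coefficients $c_I(\theta)\in K$.

The elements $\theta^p$ are distinct, so (b) gives $c_I(\theta)^p=c_I(\theta)$. Thus all coefficients lie in $\mathbb F_p$. By (e), we can fix a root $\theta$ with $c_\emptyset(\theta)\ne0$. Put $x_i=c_{\{i\}}(\theta)/c_\emptyset(\theta)$. Equation (c) gives
$$\theta\,c_I(\theta)=\sum_{l=1}^s\zeta^{l-1}c_{I\cup\{l\}}(\theta)\qquad(|I|\le1).$$
The case $I=\emptyset$ shows that $\theta=\sum_lx_l\zeta^{l-1}$. In the case $I=\{i\}$, comparing coefficients of $\zeta^{i-1}$ gives $x_ic_{\{i\}}(\theta)=c_{\{i\}}(\theta)$. Hence $x_i\in\{0,1\}$. Finally, (d) gives $\sum_{i\in C}x_i=1$ modulo $p$. As $p>3$, this also holds over the integers, which proves the claim.

We have $s^{r^2}\le N\le s^{r^2+r+4}$ and $T/p\ge s^{r^2-3r-1}$. For $r$ large in terms of $m$, it follows that $s^{r+4}\le N^{1/m}$ and $T/p\ge N^{1-1/m}$. □

## 5 Short Equations and Bounded Weights

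Lemma 4.1 says nothing about a vector that violates even one congruence, and its congruences are long. To build Boolean examples we need short equations, of which a vector with small entries must violate many.

**Theorem 5.1** *For every $\alpha>0$, an instance of One-in-Three can be transformed in randomized polynomial time into a system of homogeneous linear equations in $\nu\ge s$ unknowns, with coefficients in $\{0,\pm1\}$, and a nonempty set $U$ of unknowns, such that:*

1. *Every equation contains at most $\nu^\alpha$ unknowns, and every unknown occurs in at most $\nu^\alpha$ equations.*
2. *If the instance is solvable, the system has a 0/1 solution that equals 1 on $U$.*
3. *Otherwise, with probability $1-o(1)$, every $w\in\mathbb Z^\nu$ with $\|w\|_\infty\le\nu^{1/2-\alpha}$ violates at least $\varphi(w)\,\nu^{1-\alpha}$ equations. Here $\varphi(w)$ is the fraction of $U$ on which $w$ is nonzero.*

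The proof encodes vectors from $\Lambda$ redundantly. Let $\beta=1/200$, $L'=\lceil N\log_2^2N\rceil$ and $L=2L'$.

- $\Phi$ is an $L\times N$ matrix. Its first $L'$ rows equal $(1,0,\dots,0)$. Its other rows are independent and uniform in $\{0,1\}^N$.
- A set $B$ of row indices is *large* if it omits at most $\beta L$ of them. We write $\Phi_B$ for the corresponding submatrix.

**Lemma 5.2** *With probability $1-o(1)$, every large set $B$ satisfies:*

1. *The rows of $\Phi_B$ generate the group $\mathbb Z^N$.*
2. *$\|\Phi_By\|_2^2\ge\beta^2L\,\|y\|_2^2$ for all $y\in\mathbb R^N$.*

**Proof.** For part 1, fix a set of at least $0.99L'$ of the random rows and expose them one at a time. While the group generated so far is proper, it misses some unit vector. It then contains at most one of any two 0/1 vectors that differ only in that coordinate. So the next row enlarges the group with probability at least $\frac12$.

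An enlargement that raises the rank multiplies the lattice determinant by at most $\sqrt N$. Any other enlargement divides it by at least 2. The determinant is always at least 1, so there are at most $N+\frac N2\log_2N=o(L')$ enlargements. By Hoeffding's inequality, the rows fail to generate $\mathbb Z^N$ with probability at most $e^{-0.99L'/8}$. There are at most $(100e)^{L'/100}\le e^{0.06L'}$ such sets of rows, and a union bound applies.

For part 2, let $y$ be a unit vector and $\phi$ a random row. Then $2\phi\cdot y=\sum_iy_i+\xi$, where $\xi=\sum_i\pm y_i$ is symmetric, $\mathbf E\xi^2=1$ and $\mathbf E\xi^4\le3$. The Paley–Zygmund inequality gives $\Pr[|\xi|\ge\frac12]\ge\frac3{16}$. By symmetry, $\Pr[|\phi\cdot y|\ge\frac14]\ge\frac3{32}$. Hence at least $L'/16$ rows have $|\phi\cdot y|\ge\frac14$, except with probability $e^{-L'/512}$.

Take a union bound over a $(1/N)$-net of the sphere with at most $(3N)^N$ points. Since $\|\phi\|_2\le\sqrt N$, every unit vector then has at least $L'/16$ rows with $|\phi\cdot y|\ge\frac18$. A large set retains at least $L/40$ of these rows, and $1/(40\cdot64)\ge\beta^2$. □

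From now on we assume that $\Phi$ has these two properties. We work with $m$-dimensional arrays.

- A *line* is obtained by fixing all coordinates but one. It is *vertical* if the last coordinate varies. A *slice* is obtained by fixing the last coordinate.
- $\Lambda_m$ is the group of integer arrays on $\{0,\dots,N-1\}^m$ all of whose lines lie in $\Lambda$.
- Let $\mu$ be an array on $\{0,\dots,N-1\}^m$ with entries in an abelian group. Then $\operatorname{enc}(\mu)$ is the array on $\{1,\dots,L\}^m$ obtained by applying $\Phi$ along every axis. Its $i$th slice is $\operatorname{enc}(\mu^i)$, where $\mu^i=\sum_j\Phi_{ij}\,\mu(\cdot,j)$.
- A line of an integer array on $\{1,\dots,L\}^m$ is *bad* if it does not lie in $\Phi\Lambda$.

**Lemma 5.3** *Let $\mu$ be an $m$-dimensional array.*

1. *If $\operatorname{enc}(\mu)$ is nonzero on less than a fraction $\beta^m$ of its positions, then $\mu=0$.*
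2. *If $\mu$ is real and $|\operatorname{enc}(\mu)|$ exceeds $V$ on less than a fraction $\beta^m$ of its positions, then $\|\mu\|_2\le\beta^{-m}V$.*

**Proof.** We use induction, the case $m=0$ being trivial. The slices in which the exceptional fraction is below $\beta^{m-1}$ form a large set $B$.

In part 1, $\mu^i=0$ for $i\in B$. By Lemma 5.2, every slice of $\mu$ is an integer combination of these arrays. In part 2, we apply Lemma 5.2 to each vertical line of $\mu$ and sum. This gives
$$\beta^2L\,\|\mu\|_2^2\le\sum_{i\in B}\|\mu^i\|_2^2\le L\,\beta^{-2(m-1)}V^2.\qquad\square$$

**Lemma 5.4** *For each $m\ge1$ there is a constant $K_m$ with the following property. Suppose that an integer array $z$ on $\{1,\dots,L\}^m$ has at most $\eta L^{m-1}$ bad lines, where $0<\eta\le1/(K_mL)$. Then, for some $\mu\in\Lambda_m$, the arrays $z$ and $\operatorname{enc}(\mu)$ differ on at most a fraction $K_m\eta$ of the positions.*

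**Proof.** Put $K_1=1$ and $K_m=5\beta^{-m}K_{m-1}$. For $m=1$, the only line is not bad.

Let $m\ge2$, and let $B$ index the slices with at most $(2\eta/\beta)L^{m-2}$ bad lines. By Markov's inequality, $B$ omits at most $\beta L/2$ indices. For $i\in B$, induction gives $\mu_i\in\Lambda_{m-1}$ whose encoding differs from the $i$th slice of $z$ on at most a fraction $\eta'=2K_{m-1}\eta/\beta$ of the positions. Call these positions *faults*.

The fraction of vertical lines that are bad or contain a fault is at most $\eta+L\eta'<\beta^{m-1}$. For every other vertical line, with first coordinates $u$,
$$\bigl(\operatorname{enc}(\mu_i)(u)\bigr)_{i\in B}\in\Phi_B\Lambda.$$
Regard $v\mapsto(\mu_i(v))_{i\in B}$ as an $(m-1)$-dimensional array with entries in the group $\mathbb Z^B/\Phi_B\Lambda$. Its encoding vanishes at all these $u$, so the array is zero by Lemma 5.3. Thus for each $v$ there is a vector $\mu(v,\cdot)\in\Lambda$ with $\Phi_B\,\mu(v,\cdot)=(\mu_i(v))_{i\in B}$.

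This defines an array $\mu$ whose vertical lines lie in $\Lambda$, and $\mu^i=\mu_i$ for $i\in B$. Its slices are integer combinations of the $\mu_i$, so $\mu\in\Lambda_m$.

Consider a vertical line of $z$ that is not bad and has at most $\beta L/2$ faults. It agrees with the corresponding line of $\operatorname{enc}(\mu)$ on a large set. Both lines lie in $\Phi\mathbb Z^N$, so they are equal by Lemma 5.2. The remaining vertical lines form a fraction at most $\eta+2\eta'/\beta\le K_m\eta$. □

**Proof of Theorem 5.1.** Fix an integer $m\ge\max(8,8/\alpha)$, apply Lemma 4.1, and draw $\Phi$. Write each congruence as $b\cdot\mu\equiv0\pmod p$, with the entries of $b$ in $\{0,\dots,p-1\}$. There are at most $N^2$ congruences.

We first write equations in auxiliary integer variables, which we call *registers*. There is a register for each entry of an array $z$ on $\{1,\dots,L\}^m$. For each line $\ell$ there is a vector $y_\ell$ of $N$ registers, and one register $q_{\ell,b,p}$ per congruence. The equations of $\ell$ are
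$$z|_\ell=\Phi y_\ell,\qquad b\cdot y_\ell=p\,q_{\ell,b,p}\quad\text{for every congruence}.$$
Their coefficients have magnitude at most $N$. If they hold, the line is not bad.

Call a position an *anchor* if all its coordinates are at most $L'$. At every anchor, $\operatorname{enc}(\mu)$ equals $\mu(0,\dots,0)$. Let $U$ be the vertex set of the largest hypercube graph with at most $(L')^m$ vertices. Introduce an unknown $w_u$ for each $u\in U$, and assign distinct anchors $\pi(u)$ to the vertices. Add the equations
$$w_u=w_{u'}\ \text{ for each edge }uu',\qquad z(\pi(u))=w_u\ \text{ for each }u\in U.$$

Next, replace each register by $N$ copies, with *ties* equating the first copy to each of the others. A coefficient $c$ is realized by summing $c$ different copies. Finally, replace each copy by a sum of $N^2$ fresh unknowns.

All coefficients now lie in $\{0,\pm1\}$. There are at most $L^m+mL^{m-1}(N+N^2)$ registers, so
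$$N^m\le\nu\le N^{m+5}.$$
Each equation has at most $N^5$ unknowns, and each unknown occurs in at most $N^5$ equations. This gives property 1. Our choice of $m$ also gives
$$\nu^{1/2-\alpha}\le N^{m/2-3},\qquad\nu^{1-\alpha}\le N^{m-3}.$$

*Solvable instances.* Let $\mu^*$ be the 0/1 vector from Lemma 4.1. Set $z(i_1,\dots,i_m)=\prod_l(\Phi\mu^*)_{i_l}$. These entries lie in $\{0,\dots,N\}$ and equal 1 at the anchors. Every line has the form $\Phi(\kappa\mu^*)$ for an integer $0\le\kappa\le N$. Take $y_\ell=\kappa\mu^*$, with the corresponding quotients. All registers then have values in $\{0,\dots,N^2\}$, which can be written in unary. Together with $w_u=1$, this gives property 2. This part holds for every outcome of $\Phi$.

*Unsolvable instances.* Let $w$ be an integer vector with $\|w\|_\infty\le N^{m/2-3}$, and let $f$ be the number of equations it violates. Read each register from its first copy. Then $|z|\le N^{m/2-1}$ everywhere.

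Let $t$ be a most frequent value of $w$ on $U$. In a hypercube, a set containing at most half of the vertices has at least as many outgoing edges as elements. Applying this to each value other than $t$, we find that at most $2f$ vertices have $w_u\ne t$. If $t=0$, then $f\ge\varphi(w)|U|/2\ge\varphi(w)N^{m-3}$, as required.

Let $t\ne0$, and suppose that $f<N^{m-3}$. For every bad line, one of its equations or a tie of one of its registers is violated. Each violation accounts for at most $m$ lines. So Lemma 5.4 applies with $\eta=m/L^2$. It gives $\mu\in\Lambda_m$ whose encoding differs from $z$ on a fraction $o(1)$ of the positions.

We have $z=t$ on at least $|U|-3f$ anchors, which is a constant fraction of all positions. Hence $\mu(0,\dots,0)=t$. Also, Lemma 5.3 gives
$$\|\mu\|_2^2\le\beta^{-2m}N^{m-2}<N^{m-1}.\tag{2}$$

Since $0<|t|<2^s$, one of the $s$ primes $p\in\mathcal P$ does not divide $t$. By Lemma 4.1, the vertical line through the origin has at least $N^{1-1/m}$ entries not divisible by $p$. Each of them is the origin of a slice in $\Lambda_{m-1}$. Repeating the argument in these slices, we find at least $(N^{1-1/m})^m=N^{m-1}$ nonzero integer entries in $\mu$. This contradicts (2). Thus $f\ge N^{m-3}$, and property 3 follows. □

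## 6 Random Examples and Small Networks

We now turn equations into pairs of examples with opposite labels. The two members of a pair differ in one input. The equations that a neuron violates make its weighted sum fluctuate, so that this input is rarely decisive.

**Proof of Theorem 3.1.** We may assume $\gamma<\frac12$. Apply Theorem 5.1 with $\alpha=\gamma/5$. For each unknown $i$ create two inputs $i$ and $i'$, so that $n=2\nu$. Write $\mathbf 1_P$ for the characteristic vector of a set $P$ of inputs. Let $x^0$ be 1 on the primed inputs and 0 on the others.

We define two kinds of *moves*:

- For each equation $\sum_{i\in P}w_i=\sum_{i\in Q}w_i$, the vector $\mathbf 1_P-\mathbf 1_{Q'}$, where $Q'=\{i':i\in Q\}$.
- For each unknown $i$, the vector $\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}}$.

Adding moves with disjoint supports to $x^0$ gives a Boolean vector. The *neighborhood* of a move consists of all moves whose supports meet its own. It has at most $2\nu^{2\alpha}$ members. Fix a power of two $\Delta$ between $2\nu^{2\alpha}$ and $4\nu^{2\alpha}$.

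A pair is drawn as follows:

1. Choose an unprimed input $u\in U$ uniformly.
2. Mark each move independently with probability $1/\Delta$. A move is *isolated* if it is the only marked member of its neighborhood. It is *active* if it is isolated and its support avoids $u$.
3. Obtain $x^-$ by adding each active move to $x^0$ independently with probability $\frac12$. Put $x^+=x^-+\mathbf 1_{\{u\}}$.

The sample $S$ consists of $n^3$ independent pairs, with $x^-$ labeled negative and $x^+$ positive.

Suppose the instance is solvable. Give inputs $i$ and $i'$ the value of unknown $i$ in the 0/1 solution, and call this weight vector $w^*$. It is orthogonal to every move and equals 1 on $U$. So the binary neuron with threshold $w^*\cdot x^0+1$ is consistent with $S$.

Now suppose the instance is unsolvable and property 3 of Theorem 5.1 holds.

**Claim** *For every $w\in\mathbb Z^n$ with $\|w\|_\infty\le\nu^{1/2-\alpha}$ and every integer $c$,*
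$$\Pr[\,w_u\ne0\text{ and }w\cdot x^-=c\,]\le20\,\nu^{4\alpha-1/2}.$$

Let $\varphi=\Pr[w_u\ne0]$, which we may assume is positive. Call a move $a$ *visible* if $w\cdot a\ne0$. The unprimed part of $w$ violates at least $\varphi\nu^{1-\alpha}$ equations. For each of them, either its own move is visible or the move of one of its unknowns is. Hence there are at least $\varphi\nu^{1-2\alpha}$ visible moves. Greedily choose
$$g\ge\varphi\nu^{1-2\alpha}/\Delta^2$$
of them with pairwise disjoint neighborhoods.

The chosen moves are isolated independently of one another and of $u$, each with probability at least $1/(3\Delta)$. Let $Y$ be the number that are isolated. Comparison with a binomial variable gives $\mathbf E[1/(Y+1)]\le3\Delta/g$. At most one chosen move contains $u$. So the number $Z$ of visible active moves satisfies $Z+1\ge\max(Y,1)\ge(Y+1)/2$.

Condition on steps 1 and 2. By the Littlewood–Offord lemma of Erdős [7], the probability that $w\cdot x^-=c$ is at most
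$$2^{-Z}\binom{Z}{\lfloor Z/2\rfloor}\le(Z+1)^{-1/2}.$$
Jensen's inequality now gives $\Pr[w\cdot x^-=c\mid u]\le\sqrt{6\Delta/g}$ for every $u$. The probability in the claim is therefore at most
$$\varphi\sqrt{6\Delta/g}\le\sqrt{6\Delta^3\nu^{2\alpha-1}}\le20\,\nu^{4\alpha-1/2}.$$
This proves the claim.

The claim concerns at most $n^{n+2}$ nonempty events. By Hoeffding's inequality, the frequency of any one of them among the $n^3$ pairs exceeds its probability by more than $n^{-1/2}$ with probability at most $e^{-2n^2}$. So with probability $1-o(1)$, each of these events occurs in at most a fraction $n^{\gamma-1/2}$ of the pairs. Assume this.

If $W>\nu^{1/2-\alpha}$, the bounds of the theorem are trivial, so let $W\le\nu^{1/2-\alpha}$. A hypothesis that takes the same value on $x^-$ and $x^+$ misclassifies exactly one of them.

A layered network can distinguish $x^-$ from $x^+$ only if some neuron $(w,\tau)$ in its first layer does. This requires $w_u\ne0$ and $w\cdot x^-\in[\tau-W,\tau+W)$. The interval contains $2W$ integers. So the network distinguishes at most a fraction $2kWn^{\gamma-1/2}$ of the pairs, which gives part 1.

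If a cascade distinguishes a pair, consider its first neuron that does so. Let $w$ be that neuron's weights on the inputs and $\tau$ its threshold. Its predecessors contribute the same amount on both examples, of magnitude at most $(k-1)W$. Hence $w_u\ne0$ and $w\cdot x^-\in[\tau-kW,\tau+kW)$. Summing over the $k$ neurons, the cascade distinguishes at most a fraction $2k^2Wn^{\gamma-1/2}$ of the pairs. This gives part 2. □

## 7 Conclusions and Open Problems

Expanding the architecture, as proposed in [14], does make binary neurons trainable with small weights. The expansion must be polynomial in the number of inputs, however, and its exponent depends on the wiring. In a layered network, halving the weight range doubles the number of neurons needed, up to lower-order factors. In a cascade it multiplies that number by $\sqrt2$. This cost is purely computational, since the target itself is a single binary neuron. It also gives a worst-case reason for the practice of keeping high-precision weights while training binary networks [5], and shows that rounding them at the end cannot always succeed.

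The negative results for binary weights in [19, 14] require the hypothesis to be one binary neuron. Blum and Rivest [3] treat a fixed architecture and a target with two hidden units. Khot and Saket [15] exclude weak learning of an intersection of two halfspaces by any function of a constant number of halfspaces. Guruswami and Raghavendra [11] exclude weak learning of a halfspace by a halfspace when some labels are wrong. These last three results allow arbitrary weights. In our setting the target is one neuron, all labels are correct, the hypothesis may have polynomially many neurons, and the lower bound is matched by an algorithm.

The closest work technically is the 2026 series of hardness results for codes and lattices. OpenAI obtained a polynomial factor for the closest vector problem [17]. Song [22] reached $N^{1-\epsilon}$ for the nearest codeword problem, and Gao [9] extended this to every fixed finite field. Hair and Sahai [13] obtained optimal exponents for minimum distance and shortest vectors, including the maximum norm. Lemma 4.1 is an adaptation of Song's theorem, and we do not claim its method as new. Those results concern exact solutions of linear constraints. Theorem 5.1 adds the two features that learning requires: the equations are short, and the conclusion survives $\nu^{1-\alpha}$ violations.

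Several other tools are borrowed. Encoding high powers by polynomials of low degree, and the interpolation step in Section 4, go back to [18, 12]. Lemma 5.4 follows the pattern of tests for product codes [1, 2], and the growth of supports under products is familiar from [6]. Random combinations of equations are used to make examples in [11], and nearby examples with opposite labels are used in [15]. Theorem 3.3 uses rounding one digit at a time as in [16], and a square-root decomposition in the spirit of [21].

Three questions remain. First, our upper and lower bounds differ by a factor $n^\gamma$ with $\gamma$ arbitrarily small, and we do not know whether this can be reduced to a polylogarithmic factor. Second, our weights are integers. The proof does not cover floating-point weights or an arbitrary set of $W$ real values. Third, we have analyzed growing networks when a binary neuron fits the data exactly. How much growth can reduce the degradation studied in [14], where no neuron fits, is not settled here.

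## References

[1] L. Babai, L. Fortnow, and C. Lund, Non-deterministic exponential time has two-prover interactive protocols, *Comput. Complexity* 1 (1991).

[2] E. Ben-Sasson and M. Sudan, Robust locally testable codes and products of codes, *Random Structures Algorithms* 28 (2006).

[3] A. Blum and R. L. Rivest, Training a 3-node neural network is NP-complete, *Neural Networks* 5 (1992).

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, Occam's razor, *Inform. Process. Lett.* 24 (1987).

[5] M. Courbariaux, Y. Bengio, and J.-P. David, BinaryConnect: Training deep neural networks with binary weights during propagations, *in* "Advances in Neural Information Processing Systems 28," 2015.

[6] I. Dumer, D. Micciancio, and M. Sudan, Hardness of approximating the minimum distance of a linear code, *IEEE Trans. Inform. Theory* 49 (2003).

[7] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945).

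[8] S. E. Fahlman and C. Lebiere, The cascade-correlation learning architecture, *in* "Advances in Neural Information Processing Systems 2," 1990.

[9] S. Gao, Mathematics and efficiency of Song's CVP hardness reduction, arXiv:2610.39211, 2026.

[10] M. R. Garey and D. S. Johnson, "Computers and Intractability," Freeman, New York, 1979.

[11] V. Guruswami and P. Raghavendra, Hardness of learning halfspaces with noise, *SIAM J. Comput.* 39 (2009).

[12] V. Guruswami, C. Umans, and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. Assoc. Comput. Mach.* 56 (2009).

[13] I. M. Hair and A. Sahai, Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more, arXiv:2612.12869, 2026.

[14] K.-U. Höffgen, H.-U. Simon, and K. S. Van Horn, Robust trainability of single neurons, *J. Comput. System Sci.* 50 (1995).

[15] S. Khot and R. Saket, On the hardness of learning intersections of two halfspaces, *J. Comput. System Sci.* 77 (2011).

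[16] L. Lovász, J. Spencer, and K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combin.* 7 (1986).

[17] OpenAI, manuscript released August 1, 2026, Chapter 7; as cited in [13].

[18] F. Parvaresh and A. Vardy, Correcting errors beyond the Guruswami–Sudan radius in polynomial time, *in* "Proceedings of the 46th IEEE Symposium on Foundations of Computer Science," 2005.

[19] L. Pitt and L. G. Valiant, Computational limitations on learning from examples, *J. Assoc. Comput. Mach.* 35 (1988).

[20] V. Shoup, New algorithms for finding irreducible polynomials over finite fields, *Math. Comp.* 54 (1990).

[21] K.-Y. Siu, V. Roychowdhury, and T. Kailath, Depth-size tradeoffs for neural computation, *IEEE Trans. Comput.* 40 (1991).

[22] Song, manuscript on the hardness of the closest vector problem, August 7, 2026; as presented in [9].
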